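\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{pb}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\wu}{\overline{w}}
\newcommand{\wl}{\underline{w}}
\allowdisplaybreaks

\begin{document}

\title{Order and Location of Delay Optimal Thresholds Over Markov Channels, Up to the Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a power constrained transmitter that stores Bernoulli arrivals in an unlimited buffer and sends at most one packet per slot over an observed ergodic $S$-state Markov channel. Delay is known to be minimized by one queue-length threshold per channel state. We determine the order and the location of these thresholds up to a horizon $\tau$, which can be taken to be twice the uniform mixing time of the channel. The threshold of a better state exceeds that of a worse state by at most $2(\tau-1)$. Each gap between the thresholds of consecutive states is within $C\tau$ of an explicit linear, square-root or logarithmic function of the Lagrange multiplier. The constant $C$ depends only on the smallest nonzero distance between the arrival rate and a stationary tail probability of the channel. The linear dependence on $\tau$ is optimal in both bounds. For every budget above the minimum stabilizing power, a maximization in one variable then gives the optimal mean queue length to within $CS\tau$.
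\end{abstract}

\begin{IEEEkeywords}
Cross-layer control, delay-power trade-off, Markov channel, threshold policy, mixing time.
\end{IEEEkeywords}

\section{Introduction}
A battery powered device saves energy by holding packets until its channel improves, and pays for this in latency. When the channel has memory, the current state determines both the price of sending now and the prospect of a lower price later. A designer needs to know how long a queue to tolerate in each state, and how much the memory changes the answer.

Optimal cross-layer policies are known to be monotone in the queue length in many models \cite{berry,goyal,zhao}. For i.i.d.\ fading, Wang \emph{et al.} \cite{wang} proved that the thresholds are also ordered by channel quality, and computed them by linear programming (LP). For Markov fading, Zhan, Tang and Wang \cite[Theorems 1 and 2]{zhan} showed that a threshold exists in each channel state and gave an LP for the optimal policy. Their theorem does not say how the thresholds compare or how large they are. In an adaptive modulation model, Ding \emph{et al.} \cite{ding} obtained monotonicity in the channel state under conditions on the cost weight and the channel statistics. Wu \emph{et al.} \cite{wu} derived channel dependent thresholds for a heavy-traffic diffusion limit. For i.i.d.\ fading and a budget $\epsilon$ above the minimum power, the delay orders $\log(1/\epsilon)$ and $1/\epsilon$ appear in \cite{neely,vineeth}.

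In this paper we make the threshold theorem of \cite{zhan} quantitative. For every ergodic channel, the thresholds are ordered up to a multiple of the mixing time (Theorem~\ref{th:order}), and they follow an explicit formula with an error of the same order (Theorem~\ref{th:loc}). The constant in the second statement depends only on a load margin $\mu$ defined in \eqref{eq:mu}. No limit is taken, and the errors do not depend on the power levels or the budget. We also obtain the whole delay-power curve up to an additive error (Theorem~\ref{th:trade}).

The main step is to compare the marginal cost of a packet in two channel states by stopping the channel at times that erase its initial state. Such stopping rules come from Lov\'asz and Winkler \cite{lovasz}. We also use the optimality equation in difference form, as in \cite{george}, the Lagrangian method \cite{altman}, and the standard martingales of Markov additive processes \cite{asmussen}.

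Section II describes the model. Section III contains the results, Section IV gives examples and proves sharpness, and Section V concludes. The longer proofs are in the appendices.

\emph{Notations:} We write $x\vee y=\max\{x,y\}$, $x\wedge y=\min\{x,y\}$ and $x^+=x\vee0$. These operations and all inequalities act on vectors entrywise. Unless stated otherwise, the constants in $O(\cdot)$ depend only on $\mu$.

\section{System Model}
\subsection{Network Model}
We use the model of \cite{zhan}. The buffer is assumed there to be large enough never to overflow, and we take it to be unlimited. The arrivals $b[n]\in\{0,1\}$ are i.i.d.\ with mean $\theta\in(0,1)$. The channel $s[n]\in\{1,\dots,S\}$, $S\ge2$, is an irreducible aperiodic Markov chain independent of the arrivals, with transition matrix $\bP$ and stationary distribution $\rho$. A transmission in state $s$ uses power $X_s$, where $X_1>\dots>X_S>0$.

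In slot $n$ the transmitter sees $s[n]$ and the backlog $x[n]=l[n-1]+b[n]$. It chooses $a[n]\in\{0,1\}$ with $a[n]\le x[n]$, which leaves the queue length
\[
l[n]=x[n]-a[n],\qquad l[0]=0.
\]

We measure channel memory as follows. An integer $\tau\ge1$ is a \emph{forgetting horizon} if, for each $s$, the channel started at $s[0]=s$ has a randomized stopping time $T_s\in\{1,\dots,\tau\}$ such that neither $\E[T_s]$ nor the law of $s[T_s]$ depends on $s$. For an i.i.d.\ channel, $\tau=1$ qualifies. In general, twice the uniform mixing time does.

\begin{lemma}\label{lem:mix}
If $t\ge1$ and $|(\bP^t)_{sr}/\rho_r-1|\le1/4$ for all $s,r$, then $2t$ is a forgetting horizon.
\end{lemma}
\begin{IEEEproof}
Let $\alpha$ be row $s$ of $Q=\bP^t$. If a row vector $f$ has sum zero and $|f|\le c\rho$, then $|(fQ)_r|=|\sum_if_i(Q_{ir}-\rho_r)|\le c\rho_r/4$. Hence
\[
\nu=\rho/3+\textstyle\sum_{j\ge0}(\alpha-\rho)Q^j
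\]
has mass $1/3$ and satisfies $0\le\nu\le2\rho/3\le\alpha$. Run the channel for $t$ slots. If it is then in state $r$, run it for $t$ more with probability $\nu_r/\alpha_r$. The mean duration is $4t/3$ and the final law is $\alpha-\nu+\nu Q=\rho$.
\end{IEEEproof}

From now on $\tau$ is any forgetting horizon.

\subsection{Problem Formulation}
For a non-anticipative policy $\pi$, let $D(\pi)$ and $E(\pi)$ be the upper limits of the expected time averages of $l[n]$ and $a[n]X_{s[n]}$. As in \cite{zhan}, we call $D$ the delay. The mean waiting time in slots is $D/\theta$.

\begin{pb}[Delay Optimal Scheduling]\label{pb:main}
Find
\[
D^{\rm opt}(\cE)=\inf\{D(\pi):E(\pi)\le\cE\}.
\]
\end{pb}

For a multiplier $\eta>0$, put $y_s=\eta X_s$ and let $g(\eta)$ be the least long-run average of the cost $l[n]+a[n]y_{s[n]}$. A vector $L$ of positive integers defines the policy that transmits when $x[n]\ge L_{s[n]}$. We call $L$ \emph{$\eta$-optimal} if this policy attains $g(\eta)$. A real vector $L\ge1$ defines the randomized policy that transmits when $x[n]+U[n]\ge L_{s[n]}$, with $U[n]$ i.i.d.\ uniform on $(0,1)$.

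\section{Problem Resolution}
We first describe the optimal thresholds through marginal costs. We then determine their order and location, and finally return to the power constraint.

\subsection{Marginal Cost Formulation}
The next lemma is the known threshold structure in the form we need. The number $w_q(s)$ is the marginal cost of keeping a $q$-th packet at the end of a slot with channel state $s$.

\begin{lemma}\label{lem:w}
For each $\eta>0$ there are vectors $w_q\in\mathbb{R}^S$, $q\ge0$, with $w_0\equiv y_S$ and each entry strictly increasing in $q$, such that for $q\ge1$
\begin{subequations}\label{eq:w}
\begin{align}
&w_q=1+\bP u_q,\qquad u_q=\theta v_{q+1}+(1-\theta)v_q,\\
&v_q(s)=w_{q-1}(s)\vee\big(y_s\wedge w_q(s)\big),
\end{align}
\end{subequations}
\begin{equation}\label{eq:bounds}
y_S\le w_q(s)-q/(1-\theta)\le y_1,
\end{equation}
and
\begin{equation}\label{eq:int}
\begin{split}
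g(\eta)=q+\sum_s\rho_s\big[&\theta\,(y_s\wedge w_{q+1}(s))\\
&-(1-\theta)(w_q(s)-y_s)^+\big].
\end{split}
\end{equation}
An integer vector $L$ is $\eta$-optimal if and only if
\begin{equation}\label{eq:char}
w_{L_s-1}(s)\le y_s\le w_{L_s}(s)\quad\text{for all }s.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

In particular, $\eta$-optimal vectors exist, they have $L_S=1$, and any two of them differ by at most one in each entry.

\subsection{Order of the Thresholds}
Put $\wu_q=\max_sw_q(s)$ and $\wl_q=\min_sw_q(s)$. Our key lemma says that a change of channel state moves the marginal cost no more than $2(\tau-1)$ extra packets do.

\begin{lemma}\label{lem:shift}
For all $q\ge1$, $\wu_q\le\wl_{q+2(\tau-1)}$.
\end{lemma}
\begin{IEEEproof}
Since $w_{j-1}\le u_j\le w_{j+1}$, equation \eqref{eq:w} gives $u_j\le1+\bP u_{j+1}$ for $j\ge1$ and $u_j\ge1+\bP u_{j-1}$ for $j\ge2$. Let $q'=q+2(\tau-1)$. For $1\le n\le\tau$, the process $n+u_{q+n-1}(s[n])$ is therefore a submartingale, and $n+u_{q'-n+1}(s[n])$ is a supermartingale. Their means at $n=1$ are $w_q(s[0])$ and $w_{q'}(s[0])$. Moreover, $q+n-1\le q+\tau-1\le q'-n+1$ and $u_j$ is nondecreasing in $j$. Optional stopping from initial states $s$ and $r$ gives
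\begin{align*}
w_q(s)&\le\E\big[T_s+u_{q+\tau-1}(s[T_s])\big],\\
w_{q'}(r)&\ge\E\big[T_r+u_{q+\tau-1}(s[T_r])\big].
\end{align*}
The right sides are equal by the definition of $\tau$.
\end{IEEEproof}

\begin{theorem}\label{th:order}
For every $\eta>0$, every $\eta$-optimal vector satisfies
\begin{equation}\label{eq:order}
L_r\le L_s+2(\tau-1)\quad\text{whenever }s<r.
\end{equation}
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:char} and Lemma~\ref{lem:shift},
\[
w_{L_r-1}(r)\le y_r<y_s\le w_{L_s}(s)\le w_{L_s+2(\tau-1)}(r).
\]
Hence $L_r-1<L_s+2(\tau-1)$.
\end{IEEEproof}

For $\tau=1$ this is the ordering of \cite{wang} with Bernoulli arrivals.

\subsection{Location of the Thresholds}
Suppose that packets are sent exactly in the states better than $k$. A long queue then moves with steps $b[n]-\mathbf{1}\{s[n]>k\}$. We call this process \emph{walk $k$}. Its drift and the load margin are
\begin{equation}\label{eq:mu}
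m_k=\theta-\sum_{s>k}\rho_s,\qquad
\mu=\min_{0\le k<S,\ m_k\ne0}|m_k|.
\end{equation}
Note that $\theta-1=m_0<m_1<\dots<m_S=\theta$. Let $k_0$ be the first index with $m_k\ge0$, and $k_1$ the first with $m_k>0$. The load is \emph{critical} if $m_{k_0}=0$. In that case $k_1=k_0+1$, and we let $\sigma^2\ge\theta(1-\theta)$ be the asymptotic variance per slot of walk $k_0$.

For $k_1\le k<S$, let $\gamma_k$ be the positive $\gamma$ for which the matrix with $(s,r)$ entry
\begin{equation}\label{eq:tilt}
(1-\theta+\theta e^{-\gamma})\,P_{sr}\,e^{\gamma\mathbf{1}\{r>k\}}
\end{equation}
has spectral radius one. The logarithm of this radius is convex in $\gamma$, vanishes at $0$ with slope $-m_k<0$, and tends to infinity because some cycle passes through state $S$. So $\gamma_k$ exists and is unique. None of $m_k,\sigma,\gamma_k$ depends on the powers or on $\eta$.

For $1\le k<S$, put $Y_k=\eta(X_k-X_{k+1})$ and
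\begin{equation}\label{eq:ell}
\ell_k(\eta)=
\begin{cases}
|m_k|\,Y_k,&m_k<0,\\[2pt]
\sigma\sqrt{Y_k},&m_k=0,\\[2pt]
\gamma_k^{-1}\ln(1+Y_k/R_k),&m_k>0.
\end{cases}
\end{equation}
Here $R_k=\tau+H+\eta(X_{k_1}-X_k)$, where $H=\sigma\sqrt{Y_{k_0}}$ at critical load and $H=0$ otherwise. The minimum stabilizing power is
\[
\cE_{\min}=m_{k_0}X_{k_0}+\textstyle\sum_{s>k_0}\rho_sX_s.
\]

\begin{theorem}\label{th:loc}
There is a constant $C$, depending only on $\mu$, such that for every $\eta>0$ and every $\eta$-optimal $L$,
\begin{equation}\label{eq:loc}
|L_k-L_{k+1}-\ell_k(\eta)|\le C\tau,\qquad 1\le k<S.
\end{equation}
Thus $L_s$ is within $C(S-s)\tau$ of $1+\sum_{k=s}^{S-1}\ell_k(\eta)$. Moreover,
\begin{equation}\label{eq:g}
\Big|g(\eta)-\eta\cE_{\min}-\sum_{k=k_0}^{S-1}\ell_k(\eta)\Big|\le CS\tau.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendices B and C.
\end{IEEEproof}

\subsection{Delay-Power Trade-off}
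Let $\cE_{\max}=\theta\sum_s\rho_sX_s$. This is the power of the policy $L\equiv1$, whose delay is zero. The next theorem replaces the LP of \cite{zhan}, up to an additive error, by a maximization in one variable.

\begin{theorem}\label{th:trade}
For every $\cE>\cE_{\min}$, the delay $D^{\rm opt}(\cE)$ is within $CS\tau$ of
\begin{equation}\label{eq:sup}
\sup_{\eta>0}\Big\{\sum_{k=k_0}^{S-1}\ell_k(\eta)-\eta(\cE-\cE_{\min})\Big\}.
\end{equation}
If also $\cE<\cE_{\max}$, then Problem~\ref{pb:main} is solved by a real threshold vector with $L_S=1$ that satisfies \eqref{eq:order} and, for some $\eta>0$, \eqref{eq:loc}.
\end{theorem}
\begin{IEEEproof}
Every feasible policy has $D(\pi)\ge g(\eta)-\eta\cE$. We show that $D^{\rm opt}(\cE)=\sup_\eta\{g(\eta)-\eta\cE\}$, after which \eqref{eq:g} gives the first claim. For $\cE\ge\cE_{\max}$ both sides are zero, so let $\cE<\cE_{\max}$.

By \eqref{eq:bounds} and \eqref{eq:char}, only finitely many vectors are optimal as $\eta$ ranges over a bounded set. So $g$ is concave and piecewise linear, and its slopes are the powers of optimal vectors. For small $\eta$ the optimal vector is $L\equiv1$ and the slope is $\cE_{\max}$. The sum in \eqref{eq:g} is $o(\eta)$, so the slopes tend to $\cE_{\min}$. Hence there are an $\eta$ and two $\eta$-optimal vectors whose powers enclose $\cE$.

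A real vector on the segment between these two randomizes only at ties in \eqref{eq:char}, so it also attains $g(\eta)$. It has $L_S=1$, so a run of slots without arrivals leads to the state $(l,s)=(0,S)$. Its finite chain thus has one recurrent class, and the power is continuous along the segment. Some point has power $\cE$ and delay $g(\eta)-\eta\cE$, and is optimal. Convex combinations preserve \eqref{eq:order} and \eqref{eq:loc}.
\end{IEEEproof}

The ordered policies of the i.i.d.\ theory therefore lose only a bounded amount of delay, whatever the budget.

\begin{corollary}\label{cor:ord}
For every $\cE>\cE_{\min}$, some real vector with $L_1\ge\dots\ge L_S$ has power at most $\cE$ and delay at most $D^{\rm opt}(\cE)+2(S-2)(\tau-1)$.
\end{corollary}
\begin{IEEEproof}
For $\cE\ge\cE_{\max}$ take $L\equiv1$. Otherwise start from the vector of Theorem~\ref{th:trade}. Raise $L_1,\dots,L_k$ by one, and run both policies with the same $b,s,U$. The new queue exceeds the old by $0$ or $1$. The difference rises only when the new policy skips a transmission in a state $s\le k$. It falls only when the new policy makes an extra one in a state $s>k$. In all other slots the actions agree. So the power does not increase, and the delay increases by at most one.

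This operation adds one to $L_k-L_{k+1}$ and leaves the other gaps unchanged. By \eqref{eq:order}, at most $2(\tau-1)$ operations for each $k\le S-2$ order the vector.
\end{IEEEproof}

\begin{corollary}\label{cor:asy}
Fix $\bP,\theta$ and the powers, and set $1/\gamma_S=0$. As $\epsilon\downarrow0$,
\[
D^{\rm opt}(\cE_{\min}+\epsilon)=\frac{\sigma^2(X_{k_0}-X_{k_1})}{4\epsilon}+\frac{\ln(1/\epsilon)}{\gamma_{k_1}}+O(1).
\]
The first term is present only at critical load, and the $O(1)$ term depends on the fixed data.
\end{corollary}
\begin{IEEEproof}
For $k>k_1$, $\ell_k$ is bounded in $\eta$. At noncritical load the sum in \eqref{eq:sup} is thus $\gamma_{k_1}^{-1}\ln(1+\eta)+O(1)$, and the claim follows. At critical load it is $\beta\sqrt\eta+\gamma_{k_1}^{-1}\ln(1+\sqrt\eta)+O(1)$, where $\beta^2=\sigma^2(X_{k_0}-X_{k_1})$. The choice $\sqrt\eta=\beta/(2\epsilon)$ gives the lower bound. Replacing the logarithm, as a function of $\sqrt\eta$, by its tangent at that point gives the upper bound.
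\end{IEEEproof}

\section{Examples}
The system simulated in \cite{zhan} has three equally likely states, $\theta=0.6$ and $X=(4.5,1.5,0.5)$. Here $m_1=-1/15$, $m_2=4/15$ and $\cE_{\min}=17/30$, and \eqref{eq:tilt} gives $\gamma_2\approx0.80$. Uniformly in $\eta$,
\[
L_2=\gamma_2^{-1}\ln(1+\eta)+O(1),\quad L_1=L_2+\eta/5+O(1).
\]

The second example shows that a better state can have a much larger threshold, even when the channel moves only between adjacent states.

\begin{proposition}\label{prop:sharp}
For every positive multiple $N$ of $10$ there is a three-state system with $\mu\ge1/5$ and forgetting horizon $\tau=4N$ in which, for some $\eta$, every $\eta$-optimal vector has $L_2-L_1\ge\tau/40$.
\end{proposition}
\begin{IEEEproof}
Let $\delta=1/N$, $\theta=1/4$, $y_1=y_3+N$, $y_2=y_3+0.9N$ and
\[
\bP=\begin{bmatrix}1-\delta&\delta&0\\1/2&0&1/2\\0&\delta&1-\delta\end{bmatrix}.
\]
The chain is reversible with $\rho=(1,2\delta,1)/(2+2\delta)$, so $\mu\ge1/5$. Its eigenvalues $1-\delta$ and $-\delta$ have the $\rho$-normalized eigenvectors $\sqrt{1+\delta}\,(1,0,-1)$ and $(\delta,-1,\delta)/\sqrt\delta$. Hence
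\[
|(\bP^t)_{sr}/\rho_r-1|\le(1+\delta)(1-\delta)^t+\delta^{t-1}.
\]
This is below $1/4$ at $t=2N$, so Lemma~\ref{lem:mix} allows $\tau=4N$.

Subtract $y_3$ from $y,u,v,w$. By \eqref{eq:w} and \eqref{eq:bounds}, $0<u_q\le N+4q/3$. If $w_1(1)\le N$, then $u_1(1)\ge w_1(1)$, so $w_1(1)>1+(1-\delta)w_1(1)$, a contradiction. Thus $L_1=1$.

For $1\le q\le N/10$ we have $\delta u_q(2)\le2$, so
\[
w_q(3)\le3+\theta w_q(3)+(1-\theta)w_{q-1}(3).
\]
It follows that $u_q(3)\le w_q(3)\le4q$. At $q=N/10$,
\[
w_q(2)\le1+\tfrac12(N+4q/3)+2q<0.9N.
\]
Hence $L_2>N/10$.
\end{IEEEproof}

Since $\ell_1\ge0$, the error in neither \eqref{eq:order} nor \eqref{eq:loc} can be replaced by $o(\tau)$.

\section{Conclusion}
For Bernoulli arrivals and one packet per slot, the optimal thresholds over any ergodic finite Markov channel are ordered up to $2(\tau-1)$, and their gaps are given by \eqref{eq:ell} up to $C\tau$. We have not optimized $C$, and our bound on it deteriorates when $\theta$ approaches a tail probability $\sum_{s>k}\rho_s$ without being equal to it. A formula that is uniform across this transition remains open, as does the need for the factor $S$ in Theorem~\ref{th:trade} and Corollary~\ref{cor:ord}.

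\appendices
\section{Proof of Lemma \ref{lem:w}}
\emph{Construction.} Consider the nondecreasing sequences $(w_q)$ that satisfy $w_0\equiv y_S$ and \eqref{eq:bounds}. For such a sequence, $v_q$ is nondecreasing in $q$ and $y_S\le v_q-(q-1)/(1-\theta)\le y_1$. So the map $w\mapsto(1+\bP u_q)_{q\ge1}$, with $w_0$ kept fixed, preserves this set. It is monotone and continuous. Its iterates from the least element increase to a solution of \eqref{eq:w}.

We have $w_1>w_0$ by \eqref{eq:bounds}. Suppose that $w_{q+1}(s)=w_q(s)$ with $q\ge1$. At every successor of $s$, the chain of inequalities $v_q\le w_q\le v_{q+1}\le w_{q+1}\le v_{q+2}$ then consists of equalities. By irreducibility this holds at every state. Then $w_q=1+\bP w_q$, and averaging over $\rho$ gives a contradiction.

\emph{Optimality equation.} Let $g=\theta\rho v_1$, and let $W_0$ solve $W_0-\bP W_0=\theta\bP v_1-g$. Put $W_q=W_0+w_1+\dots+w_q$, $V_0=W_0$ and $V_q(s)=W_q(s)\wedge(y_s+W_{q-1}(s))$ for $q\ge1$. For $q\ge0$,
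\begin{equation}\label{eq:V}
\begin{split}
V_{q+1}(s)&=W_q(s)+(y_s\wedge w_{q+1}(s)),\\
V_q(s)&=W_q(s)-(w_q(s)-y_s)^+.
\end{split}
\end{equation}
Hence $V_{q+1}-V_q=v_{q+1}$, and summing \eqref{eq:w} yields
\begin{equation}\label{eq:acoe}
g+W_q=q+\bP\big(\theta V_{q+1}+(1-\theta)V_q\big),\quad q\ge0.
\end{equation}
Inserting \eqref{eq:V} and averaging over $\rho$ gives \eqref{eq:int}, once we know that $g=g(\eta)$.

\emph{No policy costs less than $g$.} Let $J=\lceil2y_1\rceil$, so that $(1-\theta)w_J\ge2y_1$. By \eqref{eq:V} and \eqref{eq:acoe},
\[
g+W_J+y_1\le J+\bP W_J.
\]
Replace $W_q$ by $W_J+y_1$ for all $q>J$, and redefine $V$ accordingly. Then $V_q$ is unchanged for $q\le J+1$, and $V_q\ge W_J$ for $q>J$. So \eqref{eq:acoe} holds with ``$\le$'' for this bounded $W$. Under any policy,
\begin{align*}
&g+\E\big[W_{l[n-1]}(s[n-1])\big]\\
&\qquad\le\E\big[l[n-1]+a[n]y_{s[n]}+W_{l[n]}(s[n])\big].
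\end{align*}
Summing over $n$ shows that the average cost is at least $g$.

\emph{Threshold policies.} Return to the original $W$ and $V$. A threshold policy keeps the queue bounded. By \eqref{eq:acoe}, its cost is $g$ plus the long-run mean of the nonnegative gap $ay_s+W_{x-a}(s)-V_x(s)$. Under \eqref{eq:char} every gap is zero. Hence $g=g(\eta)$ and \eqref{eq:char} is sufficient.

Conversely, take any integer vector $L$. Whatever the next channel state, a suitable value of the arrival keeps the queue length unchanged. The queue can rise to $\max_sL_s-1$ through a state with the largest threshold, and fall to $\min_sL_s-1$ through a state with the smallest. So the levels in this range, paired with all channel states, form the only recurrent class. The pairs $(x,s)=(L_s-1,s)$ and $(L_s,s)$ therefore have positive frequency. If $L$ is optimal, their gaps vanish, which is \eqref{eq:char}.

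\section{Estimates for the Walks}
\begin{lemma}\label{lem:walk}
Let $0\le k<S$, let $j\ge1$ be an integer, and start walk $k$ in any channel state. Let $T$ be the first time it has fallen by $j$ or risen by $3\tau$, and let $p$ be the probability that it has fallen.
\begin{itemize}
\item[(a)] If $m_k<0$, the mean time needed to fall by $j$ is at most $(j+\tau)/\mu$.
\item[(b)] If $m_k=0$, then $\sigma^2\le4\tau$, $p\ge2\tau/(j+3\tau)$ and $\sigma^2\E[T]=p\,(j^2+O(j\tau+\tau^2))$.
\item[(c)] If $m_k>0$, then $\E[T]\le4\tau/\mu$, $\gamma_k\tau\ge\mu^2/3$ and $p\ge e^{-\gamma_k(j+O(\tau))}$. The probability of ever falling by $j$ is at most $e^{-\gamma_k(j-2\tau)}$.
\item[(d)] If the load is critical and $m_k>0$, then $\tau/\sigma^2\le e^{O(\gamma_k\tau)}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $Z_n$ be the displacement after $n$ slots, and put $f(s)=\E[Z_1\mid s[0]=s]\in[\theta-1,\theta]$. Solve $\psi-\bP\psi=f-m_k$. Then
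\[
M_n=Z_n-nm_k+\psi(s[n])-\psi(s[0])
\]
is a martingale. Stopping it at $T_s$ shows that $\psi(s)-\E[Z_{T_s}]$ does not depend on $s$. Also, $\E[Z_{T_s}]$ lies between $(\theta-1)\E[T_s]$ and $\theta\E[T_s]$. Hence $\max\psi-\min\psi\le\tau$. Optional stopping of $M$, at truncated times and then in the limit, gives (a) and the bound on $\E[T]$ in (c).

(b) Put $h(s)=\E[M_1^2\mid s[0]=s]$, so that $\rho h=\sigma^2$. Solve $\chi-\bP\chi=h-\sigma^2$. Then $M_n^2-n\sigma^2+\chi(s[n])$ is a martingale. For $n\le\tau$ we have $|M_n|\le2\tau$. A stationary start therefore gives $\tau\sigma^2\le4\tau^2$, and stopping at $T_s$ gives $\max\chi-\min\chi\le4\tau^2$. So the exit time $T'$ from any bounded interval has finite mean, and
\begin{equation}\label{eq:wald}
\big|\sigma^2\E[T']-\E[M_{T'}^2]\big|\le4\tau^2.
\end{equation}
From $\E[M_T]=0$ we get $3\tau(1-p)-jp\le\tau$, which is the bound on $p$. Also,
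\[
\E[M_T^2]=p\,(j+O(\tau))^2+O(\tau^2).
\]
Since $\tau^2\le p\tau(j+3\tau)$, the last claim follows from \eqref{eq:wald}.

(c) Write $\gamma=\gamma_k$ and $N=\lceil2\tau/\mu\rceil\le3\tau/\mu$. From every initial state, $\E[Z_N]\ge N\mu-\tau\ge N\mu/2$ and $|Z_N|\le N$. Hoeffding's lemma gives
\[
\E[e^{-\gamma Z_N}]\le\exp(-\gamma N\mu/2+\gamma^2N^2/2).
\]
These expectations are the row sums of the $N$-th power of \eqref{eq:tilt}, so one of them is at least one. Hence $\gamma\ge\mu/N\ge\mu^2/(3\tau)$. In particular, factors depending only on $\mu$ can be absorbed into $e^{O(\gamma\tau)}$.

Let $\phi>0$ be the right Perron vector of \eqref{eq:tilt}. Then $e^{-\gamma Z_n}\phi(s[n])$ is a martingale. Stopping it at $T_s$ gives $\max\phi/\min\phi\le e^{2\gamma\tau}$. Stopping it when $Z_n=-j$ gives the bound on ever falling by $j$. Stopping it at $T$ gives $e^{-2\gamma\tau}\le pe^{\gamma j}+e^{-3\gamma\tau}$. Thus
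\[
p\ge e^{-\gamma(j+2\tau)}(1-e^{-\mu^2/3}).
\]

(d) Let $T'$ be the first time walk $k_0$ has moved by $4\tau$ in either direction. Then $|M_{T'}|\ge3\tau$ for this walk, so \eqref{eq:wald} gives $\sigma^2\E[T']\ge\tau^2$.

Drive walk $k$ with the same arrivals and channel. Split time into trials, each ending when walk $k$ has fallen by $8\tau$ (a success) or risen by $3\tau$ since the trial began. By (c), given the past, a trial has mean length at most $4\tau/\mu$ and succeeds with probability at least $e^{-O(\gamma_k\tau)}$. Each step of walk $k_0$ is at most the corresponding step of walk $k$. So $T'$ has occurred by the end of the first success, and $\E[T']\le\tau e^{O(\gamma_k\tau)}$. The two bounds on $\E[T']$ give (d).
\end{IEEEproof}

\section{Proof of Theorem \ref{th:loc}}
For a price $y\ge y_S$, define
\begin{align*}
\Lambda(y)&=\min\{q\ge1:\wl_q\ge y\},\\
\Lambda^-(y)&=(\Lambda(y)-2\tau+1)^+.
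\end{align*}
Then $w_q\ge y$ for $q\ge\Lambda(y)$. By Lemma~\ref{lem:shift} and $w_0\equiv y_S$, we have $w_q\le y$ for $q\le\Lambda^-(y)$. Strict monotonicity gives $\Lambda(\wl_q)=q$ for $q\ge1$ and, with \eqref{eq:char}, $|L_s-\Lambda(y_s)|\le2\tau$. For \eqref{eq:loc} it therefore suffices to prove
\begin{equation}\label{eq:goal}
n_k:=\Lambda(y_k)-\Lambda(y_{k+1})=\ell_k+O(\tau).
\end{equation}

Let $\mathcal{P}_k$ be the transition operator of walk $k$ on pairs $(q,s)$. At all levels $q\ge1$,
\begin{align}
w\vee y&\le1+\mathcal{P}_k(w\vee y)&&\text{if }y\ge y_{k+1},\label{eq:sub}\\
w&\ge1+\mathcal{P}_k(w\wedge y)&&\text{if }y\le y_k.\label{eq:super}
\end{align}
For \eqref{eq:sub}, insert in \eqref{eq:w} the bounds $v_q(r)\le w_{q-1}(r)\vee y$ for $r>k$ and $v_q(r)\le w_q(r)$ for $r\le k$. For \eqref{eq:super}, insert $v_q(r)\ge w_{q-1}(r)$ for $r>k$ and $v_q(r)\ge w_q(r)\wedge y$ for $r\le k$. We iterate these inequalities along the walks up to stopping times of finite mean. This is justified because the steps are bounded and $w$ grows linearly.

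Finally, put $y^*=y_{k_0}$, $z=y_{k_1}$ and
\[
\Phi(y)=\theta y-\textstyle\sum_s\rho_s(y-y_s)^+.
\]
This is the sum in \eqref{eq:int} with $w_q$ and $w_{q+1}$ replaced by $y$. It has slope $m_k$ on $(y_{k+1},y_k)$, and $\Phi(z)=\Phi(y^*)=\eta\cE_{\min}$.

\subsection{Negative Drift}
Let $y\ge y^*$ and $i\ge0$. Run walk $k_0-1$ from level $\Lambda(y)+i$ until it reaches $\Lambda^-(y)$. By \eqref{eq:sub} and Lemma~\ref{lem:walk}(a),
\begin{equation}\label{eq:lip}
\wu_{\Lambda(y)+i}\le y+(i+3\tau)/\mu.
\end{equation}
At $q=\Lambda(y)$, all entries of $w_q$ and $w_{q+1}$ are thus $y+O(\tau)$. So \eqref{eq:int} gives
\begin{equation}\label{eq:lin}
g(\eta)=\Lambda(y)+\Phi(y)+O(\tau),\qquad y\ge y^*.
\end{equation}
Subtracting the cases $y=y_k$ and $y=y_{k+1}$ proves \eqref{eq:goal} for $k<k_0$.

\subsection{Zero Drift}
Assume critical load. We claim that
\begin{equation}\label{eq:sqrt}
\Lambda(y^*)-\Lambda(y)=\sigma\sqrt{y^*-y}+O(\tau),\quad z\le y\le y^*.
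\end{equation}
The case $y=z$ is \eqref{eq:goal} for $k=k_0$. Write $n$ for the left side.

Run walk $k_0$ from $\Lambda(y^*)$ until it reaches $\Lambda^-(y)$ or $\Lambda(y^*)+3\tau$. In the notation of Lemma~\ref{lem:walk}, $1\le j\le n+2\tau$. By \eqref{eq:sub} and \eqref{eq:lip},
\[
y^*\le\E[T]+py+(1-p)(y^*+O(\tau)).
\]
Multiplying by $\sigma^2/p$ and using Lemma~\ref{lem:walk}(b) gives $\sigma^2(y^*-y)\le j^2+O(j\tau+\tau^2)$. Thus
\begin{equation}\label{eq:half}
\sigma\sqrt{y^*-y}\le\Lambda(y^*)-\Lambda(y)+O(\tau).
\end{equation}

For the reverse bound we may assume $n>5\tau$. Let $B=\Lambda(y^*)-2\tau$ and $y'=\wl_B\in[y,y^*]$. Since $\Lambda(y')=B$, inequality \eqref{eq:half} at $y'$ gives $\sigma^2(y^*-y')=O(\tau^2)$. Run walk $k_0$ from $B-3\tau$ until it reaches $\Lambda(y)$ or $B$, so that $j=n-5\tau$. On these levels $w\le y^*$, and \eqref{eq:super} with price $y^*$ yields
\[
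y^*\ge\E[T]+py+(1-p)y'.
\]
Hence $p(y^*-y)\ge\E[T]-(y^*-y')$. By Lemma~\ref{lem:walk}(b), $\sigma^2(y^*-y)\ge j^2-O(j\tau+\tau^2)$. So $j\le\sigma\sqrt{y^*-y}+O(\tau)$, which proves \eqref{eq:sqrt}.

\subsection{Positive Drift}
Let $k_1\le k<S$ and $\gamma=\gamma_k$. Recall that $1/\gamma=O(\tau)$.

\emph{Upper bound on $n_k$.} Let $A\ge2$ be an integer depending only on $\mu$, to be chosen below. If $n_k\le A\tau$ there is nothing to prove. Otherwise put $q=\Lambda(y_k)-A\tau>\Lambda(y_{k+1})$. Since $w_q\le w_{q+1}\le y_k$, equation \eqref{eq:int} gives
\[
g(\eta)-q\le\Phi(y_k)+y_k-\wl_q.
\]
We have $\Lambda(y_k)\le\Lambda(z)$ and $\Lambda(y^*)-\Lambda(z)=H+O(\tau)$. The latter is \eqref{eq:sqrt} at critical load and is trivial otherwise. So \eqref{eq:lin} at $y^*$ gives
\[
g(\eta)-q\ge\Phi(z)+H+A\tau-O(\tau),
\]
with a constant that does not depend on $A$. Also, $\Phi(z)-\Phi(y_k)\ge\mu(z-y_k)$. For $A$ large enough, therefore,
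\[
y_k-\wl_q\ge\tau+H+\mu(z-y_k)\ge\mu R_k.
\]

By \eqref{eq:super}, $(y_k-w)^+$ is a submartingale along walk $k$. It is at most $Y_k$ at level $\Lambda(y_{k+1})$ and vanishes at level $\Lambda(y_k)$. Start at level $q$ in a state attaining $\wl_q$, and stop at either of these levels. Lemma~\ref{lem:walk}(c) gives
\[
\mu R_k\le Y_ke^{-\gamma(n_k-A\tau-2\tau)}.
\]
Hence $n_k\le\ell_k+O(\tau)$.

\emph{Lower bound on $n_k$.} We first show that
\begin{equation}\label{eq:top}
\wu_{\Lambda(z)+3\tau}-z\le e^{O(\gamma\tau)}(\tau+H).
\end{equation}
At noncritical load this follows from \eqref{eq:lip}. At critical load, put $y''=\wl_{\Lambda(z)+5\tau}$ and $y'=y''\wedge y^*$. Lemma~\ref{lem:shift} gives $\wu_{\Lambda(z)+3\tau}\le y''$, and \eqref{eq:lip} gives $y''\le y'+O(\tau)$. Since $0\le\Lambda(y')-\Lambda(z)\le5\tau$, equation \eqref{eq:sqrt} gives
\[
\sqrt{y^*-z}-\sqrt{y^*-y'}=O(\tau/\sigma).
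\]
The sum of these two roots is at most $2H/\sigma$. So $y'-z=O(\tau H/\sigma^2)$, and Lemma~\ref{lem:walk}(d) yields \eqref{eq:top}.

Now run walk $k$ from $\Lambda(y_k)$ until it reaches $\Lambda^-(y_{k+1})$ or $\Lambda(y_k)+3\tau$, so that $1\le j\le n_k+2\tau$. By \eqref{eq:sub} with price $y_{k+1}$,
\[
y_k\le\E[T]+py_{k+1}+(1-p)\wu_{\Lambda(z)+3\tau}.
\]
With Lemma~\ref{lem:walk}(c) and \eqref{eq:top}, this gives
\[
pY_k\le4\tau/\mu+\wu_{\Lambda(z)+3\tau}-y_k\le e^{O(\gamma\tau)}R_k.
\]
The lower bound on $p$ then shows that $1+Y_k/R_k\le e^{\gamma(n_k+O(\tau))}$. Hence $\ell_k\le n_k+O(\tau)$.

This proves \eqref{eq:goal} for every $k$, and with it \eqref{eq:loc}. Finally, $\Lambda(y_S)=1$, so $\Lambda(y^*)=1+\sum_{k=k_0}^{S-1}n_k$. Substituting this in \eqref{eq:lin} at $y=y^*$ proves \eqref{eq:g}.

\end{document}
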